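\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\def\R{\mathbb R}
\def\B{\mathcal B}
\def\eps{\varepsilon}

\title{Minimax risk of multistage sampling procedures\\ for a faint change-point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function jumps once, by $\delta$ noise standard deviations with
$\delta\to0$, and $n$ Gaussian responses can be collected in $k$ adaptive stages.
We determine exactly what each additional stage is worth. With $N=n\delta^2$, every
stage before the last multiplies the minimax $L^q$ risk by $a_q(k/N)^q$, where
$a_q=2^q(1+q)^{2q+1}/\Gamma(1+q)$. Thus $a_1=16$ and $a_2=486$. The lower bound
covers all procedures. The upper bound samples at the quantiles of a power of the
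likelihood and needs no knowledge of the nuisance parameters. If the last design is
locally even, the minimax mean squared error is asymptotic to
$16\zeta(3)\,486^{k-1}(k/N)^{2k}$. When $1\ll k\ll N$, an error of
$(\theta k/N)^k$ is attainable for $\theta>2e^{1+\gamma_E}$ and unattainable for
$\theta<2e^{1+\gamma_E}$, where $\gamma_E$ is Euler's constant.
\end{abstract}

\section{Introduction}

An experimenter who may choose where to observe a regression function can locate a
jump far more accurately by spending the budget in stages. The usual recipe has two
parts:
\begin{enumerate}
\item Spread a fraction of the observations over the design space and estimate the
change-point $d_0$ by least squares.
\item Place the next batch in a short interval around the estimate, estimate again,
and repeat while stages remain.
\end{enumerate}
The work closest to ours falls into three groups.

\noindent(1) Hall and Molchanov (2003) and Lan, Banerjee and Michailidis (2009)
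studied such schemes for a jump of fixed size. The latter obtained limit laws at the
rates $n^{k-1+\gamma}$, $\gamma<1$, for $k$ stages. Mallik, Banerjee and
Michailidis (2014), henceforth MBM, introduced the two-stage problem with a fainting
jump $c_0n^{-\xi}$. They found a Brownian limit at the rates $n^{1+\gamma-2\xi}$,
$\gamma<1-2\xi$, and proposed a split of the budget.

\noindent(2) For a single stage with a uniform design, the limit experiment is
classical (Ibragimov and Has'minskii, 1981). Its efficient estimator has mean
squared error $16\zeta(3)$ (Rubin and Song, 1995).

\noindent(3) With no limit on the number of stages, the problem is noisy binary
search. See Burnashev and Zigangirov (1974), Ben-Or and Hassidim (2008), who also
allow several queries per round, and Gretta and Price (2023). For unknown levels,
Lazzaro and Pike-Burke (2025) bound the error probability up to constants in the
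exponent, and Graf and Thuot (2026) treat several jumps.

The limit laws in (1) describe particular estimators. They ignore the rare runs in
which an interval misses $d_0$, although such runs can dominate the risk. The
results in (3) do not restrict the number of stages. This leaves a basic question
about the model of MBM: \emph{by what factor does one more stage reduce the best
possible risk?} An optimization over all adaptive designs seems unlikely to have a
closed-form answer. For a fainting signal it has one.

Let $N$ be the budget times the squared signal-to-noise ratio. We show that the
minimax $L^q$ risk with $k$ stages is asymptotic to
\begin{equation}\label{main}
c_q\,a_q^{k-1}\,(k/N)^{kq},\qquad a_q=\frac{2^q(1+q)^{2q+1}}{\Gamma(1+q)},
\end{equation}
where $c_q$ is the constant of the one-stage problem with a freely chosen design. We
prove $12\le c_2\le16\zeta(3)$, but we do not evaluate $c_2$. If the last design is
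locally even, as in MBM, the exact constant is $16\zeta(3)\,486^{k-1}$.
Section~\ref{sec:gen} gives two bounds valid for any number of stages.
Section~\ref{sec:fixed} derives \eqref{main}. Section~\ref{sec:grow} lets $k$ grow,
a regime raised in the conclusions of MBM, and finds an explicit sharp threshold
over all procedures.

Several ideas are borrowed from information theory. Sampling at posterior quantiles
is posterior matching (Horstein, 1963; Shayevitz and Feder, 2011). Matching a power
of the posterior occurs in feedback coding (Zigangirov, 1970; Nakibo\u{g}lu and
Zheng, 2009), and our power is that of the companding rule of Panter and Dite (1951).
The potential in our lower bound is the functional of Gallager (1965) and Ar\i kan
(1996). We evaluate its optimal one-step decay for the change-point experiment, and
convert that decay into estimation risk without losing a constant.

\section{Problem formulation and general results}\label{sec:gen}

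At a chosen point $X\in[0,1]$ we observe, with fresh noise,
\[
Y\sim \mathrm{Normal}\bigl(\alpha1[X\le d_0]+\beta1[X>d_0],\ \sigma^2\bigr),
\qquad d_0\in[0,1).
\]
Put $\delta=|\beta-\alpha|/\sigma$ and $N=n\delta^2$. In MBM,
$\delta=c_0n^{-\xi}/\sigma$. A \emph{$k$-stage procedure} chooses the number $n_j$
and the locations $X_i^{(j)}$ of the points of stage $j$ from the earlier data,
possibly at random, subject to $\sum_jn_j\le n$. It then reports an estimate
$\hat d$. We describe the $j$th design by
\[
F_j(x)=\delta^2\,\#\{i:X_i^{(j)}\le x\},\qquad s_j=F_j(1)=n_j\delta^2 .
\]
Fix $q>0$ and put $\nu=1+q$. The minimax risk is
$R_k=\inf\sup_{d_0}E_{d_0}|\hat d-d_0|^q$. The infimum is over all $k$-stage
procedures, which may use $\alpha,\beta$ and $\sigma$.

Let $B$ be a two-sided and $W$ a one-sided standard Brownian motion. Define
\[
\Lambda(h)=e^{B(h)-|h|/2},\qquad Z(u)=e^{W(u)-u/2},\qquad
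I=\int_\R\Lambda(h)^{1/\nu}\,dh .
\]
Dufresne (1990) showed that, for $a,b>0$, $\int_0^\infty e^{aB(h)-bh}dh$ has the law
of $2/(a^2\gamma_1)$, where $\gamma_1$ is a standard gamma variable of shape
$2b/a^2$. Hence $I$ has the law of $2\nu^2(1/\gamma_1+1/\gamma_2)$, with independent
gamma variables of shape $\nu$. Since $\gamma_1+\gamma_2$ is independent of the beta
variable $\gamma_1/(\gamma_1+\gamma_2)$,
\begin{equation}\label{mom}
EI^p=(2\nu^2)^p\,
\frac{\Gamma(2\nu-p)\,\Gamma(\nu-p)^2}{\Gamma(2\nu-2p)\,\Gamma(\nu)^2}
\quad(0<p<\nu).
\end{equation}
In particular, $EI^q=a_q$.

Next we define the one-stage constants. For $f\ge0$ let
$\Psi(f)=\inf_a\int|x-a|^qf(x)\,dx$. For nondecreasing $F:[0,1]\to[0,\infty)$ let
$\B(F)=E\Psi(Z\circ F)$. This is the Bayes risk, under the uniform prior, of
observing a Brownian motion with unit drift on $[0,F(d_0)]$. It is unchanged when a
constant is added to $F$. Put
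\[
\varrho(s)=\inf_{0\le F\le s}\B(F),\quad \varrho^{u}(s)=\B(x\mapsto sx),\quad
c_q=\liminf_{s\to\infty}s^q\varrho(s),\quad
b_q=E\frac{\Psi(\Lambda)}{\int\Lambda}.
\]

\begin{lem}\label{lem:one}
We have $|\B(F)-\B(F')|\le\|F-F'\|_\infty^{1/2}$ and
\[
4^q\,\Gamma(q+\tfrac12)/\sqrt\pi\ \le\ c_q\ \le\ b_q
=\lim_{s\to\infty}s^q\varrho^u(s)<\infty .
\]
For squared error this reads $12\le c_2\le b_2=16\zeta(3)$.
\end{lem}

The proof is in Section~\ref{pf:one}. Our first general result is a non-asymptotic
lower bound.

\begin{thm}\label{th:low}
For each $\eps\in(0,1)$ there is $C=C(\eps,q)$ such that, for all $n,k,\delta$ and
every $k$-stage procedure,
\[
\int_0^1E_x|\hat d-x|^q\,dx\ \ge\ (1-\eps)^k\,c_q\,a_q^{k-1}\,(N/k+C)^{-kq}.
\]
If the stage sizes are not random, the last factor may be replaced by
$\prod_{j\le k}(s_j+Ck)^{-q}$.
\end{thm}

The proof, in Section~\ref{pf:low}, tracks $(\int L^{1/\nu})^\nu$ for the likelihood
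$L$. This quantity alone does not determine the risk of the last stage, because $L$
may be rough. We therefore track a minorant of $L$ that has few steps.

The matching design is as follows. Take an integer $m$, put $s=m\delta^2$, and let
$\hat\alpha,\hat\beta,\hat\sigma$ be working values of the nuisance parameters. The
\emph{tempered design} starts from the density $g_1\equiv1$ on $[0,1]$ and repeats
two steps.
\begin{enumerate}
\item Sample at $G_j^{-1}(i/m)$, $1\le i<m$, where $G_j$ is the distribution
function of $g_j$.
\item Let $\hat L_j(x)$ be the likelihood of these responses for a change at $x$,
computed with the working values. Set $g_{j+1}\propto g_j\hat L_j^{1/\nu}$, and let
$\tilde d_j$ be the median of $g_{j+1}$.
\end{enumerate}
For squared error, one samples from the cube root of the likelihood.

\begin{thm}\label{th:up}
Let the working values be non-random, with error
\[
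\omega=\frac{|\hat\alpha-\alpha|+|\hat\beta-\beta|}{|\beta-\alpha|}
+\Bigl|\frac{\hat\sigma}{\sigma}-1\Bigr| .
\]
Fix $p\in[q,\nu)$ and $\lambda>EI^p$. There are $\eta,C>0$ such that, whenever
$\max(\delta,\omega,1/s)\le\eta$,
\[
E_{d_0}\,g_{j+1}(d_0)^{-p}\le(\lambda/s^p)^j,\qquad
P_{d_0}\bigl(|\tilde d_j-d_0|>r\bigr)\le C\,r^{-p}(\lambda/s^p)^j
\]
for all $d_0\in[0,1)$, $j\ge1$ and $r>0$.
\end{thm}

The proof is in Section~\ref{pf:up}. Each stage multiplies the design density at
$d_0$ by $s/T$, where $T$ is bounded by a slightly perturbed copy of $I$. This gives
the first inequality. The second uses a Lyapunov function, which also accounts for
stages that concentrate in the wrong place.

\begin{rmk}\label{pilot}
Unknown nuisance parameters can be estimated at the endpoints, as in Lazzaro and
Pike-Burke (2025). Add to the first stage $\lceil\eps n\rceil$ observations at each
of $0$ and $1$, and use their means and pooled standard deviation as working values.
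The first design does not depend on these values. If $\delta\to0$ and
$N/k\to\infty$, normal and chi-square tail bounds give
\[
P\bigl(\omega>(k/N)^{1/4}\bigr)\le C\exp\bigl(-c\,\eps k\sqrt{N/k}\bigr)
=\bigl(o(1)\,(k/N)^q\bigr)^k .
\]
The loss is at most one, so this event is negligible in all results below. We may
thus condition on the pilot sample and assume non-random working values with
$\omega\to0$.
\end{rmk}

\section{A fixed number of stages}\label{sec:fixed}

\begin{thm}\label{th:fixed}
Fix $k\ge1$, and let $\delta\to0$ and $N\to\infty$. Then
\[
(N/k)^{kq}\,R_k\ \longrightarrow\ c_q\,a_q^{k-1}.
\]
For $k\ge2$ and any $\eps>0$, some procedure that does not use
$\alpha,\beta,\sigma$ has maximal risk at most $(1+\eps)R_k$ eventually.
\end{thm}

The proof is in Section~\ref{pf:fixed}. The case $k=1$ identifies $c_q$ as
$\lim N^qR_1$. Consequently $R_k/R_1\sim k^q\{a_q(k/N)^q\}^{k-1}$, which involves no
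unknown constant. A preliminary stage of $m$ points divides the best root mean
squared error by $m\delta^2/\sqrt{486}$, and the best mean absolute error by
$m\delta^2/16$.

The constant $c_q$ allows last designs that cluster on the scale of the final error.
Excluding these makes the risk itself explicit. Call the last design
\emph{$\eta$-even} if $[0,1]$ splits into at most $\eta N$ intervals, on the interior
of each of which $F_k$ is within $\eta$ of a nondecreasing affine function. Let
$R_k^{\eta}$ be the minimax risk over procedures whose last design is $\eta$-even
with conditional probability at least $1-\eta$ given the earlier stages. The earlier
stages are unrestricted. A grid on a data-dependent interval qualifies for large
$n$. By Bernstein's inequality, so does the uniform random design of MBM when
$0<\xi<1/2$.

\begin{thm}\label{th:even}
In the setting of Theorem~\ref{th:fixed},
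\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\
\bigl|(N/k)^{kq}R_k^\eta-b_q\,a_q^{k-1}\bigr|=0 .
\]
For squared error the constant is $16\zeta(3)\,486^{k-1}$.
\end{thm}

The proof is in Section~\ref{pf:even}.

\medskip\noindent
{\it Comparison with MBM.} In their parametrization $N\asymp n^{1-2\xi}$. Their
two-stage error has order $N^{-1}n^{-\gamma}$ with $\gamma<1-2\xi$. This exceeds the
minimax order $N^{-2}$ by the factor $n^{1-2\xi-\gamma}$.

\medskip\noindent
{\it Optimal allocation.} If stage $j$ receives a fixed fraction $\pi_j$ of the
budget, Theorem~\ref{th:low} shows that the risk is asymptotically at least
$\prod_j(k\pi_j)^{-q}$ times $R_k$. So only the equal split is efficient. For their
own procedure MBM obtain $\pi_1=(1-2\xi)/(2-2\xi)$, treating a quantile of the limit
law of $n_1^{1-2\xi}(\hat d_1-d_0)$ as free of $\pi_1$. Since the jump is tied to
$n$ and not to $n_1$, that quantile is proportional to $\pi_1^{-2\xi}$. With this
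factor their calculation also gives $1/2$, the value suggested by Lan, Banerjee and
Michailidis (2009) for a fixed jump.

\section{A growing number of stages}\label{sec:grow}

Theorems~\ref{th:low} and~\ref{th:up} are uniform in the number of stages. When that
number grows, the one-stage constant drops out. Let $\gamma_E$ be Euler's constant
and put
\[
\theta_*=\lim_{q\downarrow0}a_q^{1/q}=2e^{1+\gamma_E}=9.68\ldots
\]

\begin{thm}\label{th:grow}
Let $\delta\to0$, $k\to\infty$ and $N/k\to\infty$.
\begin{itemize}
\item[(a)] For every $q>0$, $R_k^{1/k}\sim a_q(k/N)^q$.
\item[(b)] If $\theta>\theta_*$, some $k$-stage procedure satisfies
$\sup_{x}P_{x}\bigl(|\hat d-x|>(\theta k/N)^k\bigr)\to0$.
\item[(c)] If $\theta<\theta_*$, every $k$-stage procedure satisfies
$\int_0^1P_x\bigl(|\hat d-x|\le(\theta k/N)^k\bigr)\,dx\to0$.
\end{itemize}
The upper bounds do not require knowledge of $\alpha,\beta,\sigma$.
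\end{thm}

The proof is in Section~\ref{pf:grow}. Equivalently, when $1\ll k\ll\log(1/r)$, the
budget needed to locate the jump within $r$ is
$n\sim2e^{1+\gamma_E}\,k\,r^{-1/k}/\delta^2$, at any fixed confidence level.

\section{Conclusions}

\noindent
{\it Design and loss.} The efficient design never discards any part of the design
space. It flattens the likelihood by a power set by the loss, and flattens more when
large errors cost more.

\medskip\noindent
{\it The one-stage constant.} We expect $c_q=b_q$, meaning that clustering cannot
beat the uniform design in a single stage. We have not proved this. By
Lemma~\ref{lem:one}, the ratio of the corresponding root mean squared errors is at
most $1.27$, whatever the value of $k$.

\medskip\noindent
{\it Other models.} Our proofs use Gaussian errors and a fainting signal. The latter
turns the stage factor into a moment of a Brownian exponential functional. Other
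error laws and fixed jumps are not covered by our upper bounds.

\appendix
\section{Proofs}

We use two forms of Girsanov's theorem.
\begin{itemize}
\item[(G)] Under the measure $Z(u)\,dP$, the process $Z(u+h)/Z(u)$, $h\ge-u$, has
the law of $\Lambda$ on $[-u,\infty)$. Under $\Lambda(u)\,dP$, the process
$\Lambda(u+\cdot)/\Lambda(u)$ has the law of $\Lambda$.
\end{itemize}
The functional $\Psi$ is monotone, positively homogeneous and superadditive.

\subsection{Proof of Lemma \ref{lem:one}}\label{pf:one}

The loss is at most one on $[0,1]$, and $E|Z(u)-Z(v)|\le|u-v|^{1/2}$. This gives the
continuity bound.

For the lower bound on $c_q$ we follow Chazan, Zakai and Ziv (1975). Let
$0\le F\le s$, and let $\bar\Phi$ be the standard normal tail. The two errors of any
test of $x$ against $x+h$ sum to at least $2\bar\Phi(\frac12\sqrt{F(x+h)-F(x)})$.
The map $u\mapsto\bar\Phi(\sqrt u/2)$ is convex and decreasing, and
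$\int_0^{1-h}\{F(x+h)-F(x)\}dx\le sh$. Hence, under the uniform prior,
\[
P(|\hat d-d_0|\ge h/2)\ge2(1-h)\,\bar\Phi\Bigl(\tfrac12\sqrt{sh/(1-h)}\Bigr).
\]
Take $h=2r/s$. Fatou's lemma gives
$c_q\ge\int_0^\infty 2qr^{q-1}\bar\Phi(\sqrt{r/2})\,dr=4^q\Gamma(q+\frac12)/\sqrt\pi$.

By scaling and (G),
\[
s^q\varrho^u(s)=\frac1sE\Psi(Z1_{[0,s]})
=\frac1s\int_0^sE\,\frac{\Psi(\Lambda1_{[-u,s-u]})}{\int_{-u}^{s-u}\Lambda}\,du .
\]
For $s\ge2$, taking $a=0$ in $\Psi$ bounds the ratio by
\[
\int_0^\infty qy^{q-1}\Bigl(\int_{|h|>y}\Lambda\Big/\inf_{[-1,1]}\Lambda\Bigr)^{1/2}dy .
\]
This is integrable by H\"older's inequality, because
$E(\int_y^\infty\Lambda)^{3/4}=Ce^{-3y/32}$ and the infimum has all negative moments.
As $u$ and $s-u$ tend to infinity, the minimizers in $\Psi$ stay bounded and the
ratio tends to $\Psi(\Lambda)/\int\Lambda$. Thus $s^q\varrho^u(s)\to b_q<\infty$,
and $c_q\le b_q$.

Finally let $q=2$ and $\hat h=\int h\Lambda/\int\Lambda$. By (G),
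$E[(\hat h-u)^2\Lambda(u)/\int\Lambda]=E[\hat h^2\Lambda(-u)/\int\Lambda]$.
Integrating in $u$ gives $b_2=E\hat h^2$. Rubin and Song (1995) proved that
$E\hat h^2=16\zeta(3)$. \qed

\subsection{Proof of Theorem \ref{th:low}}\label{pf:low}

\begin{lem}\label{lem:step}
Let $\eps\in(0,1)$. For all sufficiently large integers $t$ the following holds,
with $M=2t^2+4$. For each $s\ge0$ there is a step function $0\le\tilde Z\le Z$,
determined by $W$ and having at most $M$ intervals of constancy, such that every
probability measure $Q$ on $[t,t+s]$ satisfies
\[
E\Bigl(\int\tilde Z^{1/\nu}dQ\Bigr)^{\nu}\ge(1-\eps)\,a_q\,(s+2t)^{-q}.
\]
\end{lem}

\begin{proof}
Let $\hat u$ maximize $Z$ on $[0,s+2t]$. On each cell $[i/t,(i+1)/t)$ that meets
$[\hat u-t,\hat u+t]$, let $\tilde Z$ be the infimum of $Z$ over the cell. Let
$\tilde Z=0$ elsewhere.

Put $A=\int_0^{s+2t}Z^{1/\nu}$. Since $1/\nu+q/\nu=1$, (G) gives
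\[
E[Z(u)^{1/\nu}A^q]=E\bigl[Z(u)\,(A/Z(u)^{1/\nu})^q\bigr]\le EI^q=a_q .
\]
Integrating in $u$ yields $EA^\nu\le(s+2t)a_q$. For $u\in[t,t+s]$ the same change of
measure gives
\[
E[\tilde Z(u)^{1/\nu}A^q]\ge a(t):=
E\Bigl[\inf_{|h|\le1/t}\Lambda(h)^{1/\nu}\;
1\Bigl[\sup_{|h|>t}\Lambda(h)<1\Bigr]
\Bigl(\int_{-t}^t\Lambda^{1/\nu}\Bigr)^q\Bigr],
\]
because the indicator forces $|\hat u-u|\le t$. By monotone convergence,
$a(t)\uparrow a_q$. Integrate against $Q$ and apply H\"older's inequality:
\[
a(t)^\nu\le E\Bigl(\int\tilde Z^{1/\nu}dQ\Bigr)^\nu\,\bigl((s+2t)a_q\bigr)^q .
\]
The claim follows once $a(t)^\nu\ge(1-\eps)a_q^\nu$.
\end{proof}

Fix such a $t$, large enough that also $u^q\varrho(u)\ge(1-\eps)c_q$ for $u\ge t$.
Since $\varrho$ is nonincreasing,
\begin{equation}\label{cell}
\varrho(v)\ge(1-\eps)c_q(v+t)^{-q}\qquad\text{for all }v\ge0 .
\end{equation}

{\it Brownian representation.} Under $P_x$, once the $j$th design is chosen, draw a
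fresh Brownian motion $W_j$ with unit drift on $[0,t+F_j(x)]$. Let the response at
the $i$th smallest design point be
\[
\beta+(\alpha-\beta)\delta^{-2}\bigl\{W_j(t+i\delta^2)-W_j(t+(i-1)\delta^2)\bigr\}.
\]
These responses have the required law. Let $P_*$ be the law of the same construction
with no drift, and put $Z_j(u)=e^{W_j(u)-u/2}$. Then
$dP_x/dP_*=L(x):=\prod_{j\le k}Z_j(t+F_j(x))$. So the integrated risk is at least
$E_*\Psi(L)$.

{\it The first $k-1$ stages.} Let $\tilde Z_j$ be given by Lemma~\ref{lem:step} for
$W_j$ and $s_j$. Put
\[
\tilde L_j(x)=\prod_{i\le j}\tilde Z_i(t+F_i(x)),\qquad
H_j=\Bigl(\int_0^1\tilde L_j^{1/\nu}\Bigr)^\nu,\qquad H_0=1 .
\]
Condition on the past and on the $j$th design. If $H_{j-1}>0$, let $Q$ be the law of
$t+F_j(X)$ when $X$ has density proportional to $\tilde L_{j-1}^{1/\nu}$. Then
$H_j=H_{j-1}(\int\tilde Z_j^{1/\nu}dQ)^\nu$. By Lemma~\ref{lem:step} and induction,
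\begin{equation}\label{sub}
E_*\Bigl[H_{k-1}\prod_{j<k}(s_j+2t)^q\Bigr]\ge\bigl((1-\eps)a_q\bigr)^{k-1}.
\end{equation}

{\it The last stage.} The $F_j$ are monotone. Hence $\tilde L_{k-1}$ takes constant
values $\ell_i$ on at most $kM$ intervals $C_i$ that partition $[0,1]$. Let $v_i$ be
the increase of $F_k$ over the interior of $C_i$, so that $\sum v_i\le s_k$.
Condition on the past and on the last design. By superadditivity and scaling, the
conditional mean of $\Psi(L)$ is at least
\begin{equation}\label{last}
\sum_i\ell_i|C_i|^\nu\varrho(v_i)
\ge(1-\eps)c_q\sum_i\frac{(\ell_i^{1/\nu}|C_i|)^\nu}{(v_i+t)^q}
\ge\frac{(1-\eps)c_q\,H_{k-1}}{(s_k+kMt)^q}.
\end{equation}
Here we used \eqref{cell}, and then H\"older's inequality in the form
$\sum x_i^\nu y_i^{-q}\ge(\sum x_i)^\nu(\sum y_i)^{-q}$.

For non-random stage sizes, \eqref{sub} and \eqref{last} give the result. In general
$\sum s_j\le N$, so the inequality of arithmetic and geometric means gives
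\[
(s_k+kMt)\prod_{j<k}(s_j+2t)\le\bigl(N/k+(M+2)t\bigr)^k .
\]
Combining this with \eqref{sub} and \eqref{last} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:up}}\label{pf:up}

{\it One stage.} Condition on the stages before $j$, and use the coordinate
$h=s(G_j(x)-G_j(d_0))$. Let $h'$ be $\delta^2$ times the signed number of design
points that separate $x$ from $d_0$. Then $|h'-h|\le\delta^2$. Summing the Gaussian
log-likelihood ratios of these points gives
\[
z(h):=\bigl(\hat L_j(x)/\hat L_j(d_0)\bigr)^{1/\nu}
=\exp\bigl\{(\phi B(h')-\phi_\pm|h'|/2)/\nu\bigr\}.
\]
Here $B$ is a Brownian motion independent of the past, the sign is that of $h$, and
$\phi,\phi_+,\phi_-$ are constants equal to $1+O(\omega)$. Let $T$ be the integral of
$z$ over the range of $h$, which is an interval of length $s$ containing $0$. Then
\begin{equation}\label{update}
g_{j+1}(x)=g_j(x)\,z(h)\,s/T .
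\end{equation}

For $\tau>0$, let $\overline z_\tau(h)$ and $\underline z_\tau(h)$ be the supremum and
infimum of $\exp\{(\phi B(h')-\phi'|h'|/2)/\nu\}$ over
$|h'-h|,\ |\phi-1|,\ |\phi'-1|\le\tau$. For any given $\tau$, we have
$\underline z_\tau\le z\le\overline z_\tau$ once $\eta$ is small.

Choose $\kappa>0$ and $p_1$ with $\max(1,p+\kappa)<p_1<\nu$. Then choose
$\tau_0\in(0,1/2)$ with $p_1(1+\tau_0)^2<\nu(1-\tau_0)$. By independence of
increments and the normal moment generating function,
\begin{equation}\label{env}
\|\overline z_{\tau_0}(h)\|_{p_1}\le Ce^{-c|h|}.
\end{equation}
Put $\overline T_\tau=\int_\R\overline z_\tau$. By Minkowski's inequality,
$\overline T:=\overline T_{\tau_0}$ lies in $L^{p_1}$. By dominated convergence,
$\overline T_\tau\to I$ in $L^{p_1}$ as $\tau\downarrow0$. The variable
$\mu=\inf_{|h|\le1}\underline z_{\tau_0}(h)$ has all negative moments.

Since $z(0)=1$, \eqref{update} gives
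$g_{j+1}(d_0)^{-p}\le g_j(d_0)^{-p}(\overline T_\tau/s)^p$. For small $\tau$ we have
$E\overline T_\tau^p\le\lambda$, which proves the first inequality of the theorem.

{\it A Lyapunov function.} We bound the right tail; the left tail is symmetric. Fix
$x=d_0+r$, and assume $x<1$, as otherwise the tail is empty. Put
\[
A_j=G_j(x)-G_j(d_0),\qquad S_j=1-G_j(x),\qquad
V_j=A_j^{-p}\Bigl(\frac{S_j}{A_j+S_j}\Bigr)^\kappa .
\]
Write $D=sA_j$ and $b=sS_j$. By \eqref{update}, $V_{j+1}=s^{-p}\rho\,V_j$, where
\[
\rho=T^p\Bigl(\frac{D}{\int_0^Dz}\Bigr)^p\chi^\kappa,\qquad
\chi=\frac{D+b}{b}\cdot\frac{\int_D^{D+b}z}{\int_0^{D+b}z}.
\]
We need two conditional bounds on $\rho$.

First, $\int_0^yz\ge\mu\min(y,1)$, so
\[
\rho\le\overline T^{\,p}\mu^{-p-\kappa}(1+D)^p
\Bigl[\frac{1+D+b}{b}\int_D^{D+b}\overline z_{\tau_0}\Bigr]^\kappa .
\]
By \eqref{env}, the bracket has $L^{p_1}$ norm at most $C(1+D)e^{-cD}$, uniformly in
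$b$. Since $p+\kappa<p_1$, H\"older's inequality yields $p_2>1$ and $C_1,c_1>0$ with
\begin{equation}\label{rough}
\|\rho\|_{p_2}\le C_1e^{-c_1D}.
\end{equation}

Second, let $\tau\le\tau_0$ and suppose that $D\le\tau^2$. Put
$z^+=\sup_{[0,2\tau]}\overline z_\tau$ and $z^-=\inf_{[0,2\tau]}\underline z_\tau$. If
$b\ge\tau$ then $\chi\le1+\tau$. If $b<\tau$ then $\chi\le z^+/z^-$. Hence
\[
\rho\le(\overline T_\tau/z^-)^p\bigl((1+\tau)z^+/z^-\bigr)^\kappa .
\]
The right side is integrable and decreases to $I^p$ as $\tau\downarrow0$. Fix $\tau$
so that its mean is at most $\lambda$, and put $D_0=\tau^2$. Then
\begin{equation}\label{fine}
E\rho\le\lambda\qquad\text{whenever }D\le D_0 .
\end{equation}

Let $K=\max(1,2C_1/\lambda)$, and take $D_1>D_0$ with $KC_1e^{-c_1D_1}\le\lambda$.
Put $w_j=K$ if $sA_j\le D_1$, and $w_j=1$ otherwise. We claim that, conditionally on
the past, $E[w_{j+1}\rho]\le\lambda w_j$.

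For $D\le D_0$ the claim follows from \eqref{fine}. For $D>D_1$ it follows from
\eqref{rough}. In the remaining case $w_j=K$ and $sA_{j+1}\ge s\mu D_0/\overline T$.
So, for large $s$,
\[
E[w_{j+1}\rho]\le C_1+KC_1\,P\bigl(s\mu D_0/\overline T\le D_1\bigr)^{1-1/p_2}
\le2C_1\le\lambda K .
\]
This proves the claim. As $V_1\le r^{-p}$, it follows that
$EV_{j+1}\le Kr^{-p}(\lambda/s^p)^j$. If $\tilde d_j>x$, then $S_{j+1}\ge1/2$ and so
$V_{j+1}\ge2^{-\kappa}$. Markov's inequality completes the proof. \qed

\medskip
The bound \eqref{rough} does not require equal stage sizes. If the $i$th stage uses
$m_i$ in place of $m$, it gives
\begin{equation}\label{unequal}
P_{d_0}\bigl(|\tilde d_j-d_0|>r\bigr)\le
2^{1+\kappa}r^{-p}\prod_{i\le j}C_1(m_i\delta^2)^{-p}.
\end{equation}

\subsection{Proof of Theorem \ref{th:fixed}}\label{pf:fixed}

The lower bound is Theorem~\ref{th:low}. For the upper bound, fix $\eps\in(0,1/4)$
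and let $m=\lfloor(1-4\eps)n/k\rfloor$ and $s=m\delta^2$. For $k=1$ use the true
nuisance parameters, and for $k\ge2$ use Remark~\ref{pilot}. Put
$\hat\delta=|\hat\beta-\hat\alpha|/\hat\sigma$ and $\hat s=m\hat\delta^2$, so that
$\hat s/s\to1$. All estimates below are uniform in $d_0$.

\medskip
{\it Step 1: a one-stage rule.} We construct a randomized design with at most $m$
points, and an estimate $\hat u$ of a change-point $u\in[0,1)$, such that
\begin{equation}\label{onestage}
\limsup_{n\to\infty}\ \sup_u\ E_u|s(\hat u-u)|^q\le c_q+\eps .
\end{equation}
Let $F$ be a nondecreasing step function with finitely many jumps $w_l$ at points
$y_l\in(0,1)$, $l\ge1$, where $\sum w_l\le t$. Add a marker with $y_0=0$ and
$w_0=\sqrt t$. Put $m_l=\lceil w_l/\hat\delta^2\rceil$ and
$K=\lfloor m/\sum_{l\ge0}m_l\rfloor-1$. Then $s/K\to\sum_{l\ge0}w_l\le t+\sqrt t$.

Draw $U$ uniformly from $[0,1)$. For $0\le i\le K$ and each $l$, take $m_l$
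observations at $x_{il}=(i-U+y_l)/K$. A point outside $[0,1]$ is moved to the nearer
endpoint, which keeps it on the same side of $u$. With $\bar Y_{il}$ the sample mean,
the variables
\[
\tilde Y_{il}=\sqrt{w_l}\,(\bar Y_{il}-\hat\beta)/(\hat\alpha-\hat\beta)
\]
are independent normals given $U$. Their means are
$\sqrt{w_l}\,1[x_{il}\le u]+o(1)$ and their variances are $1+o(1)$.

The point $u$ lies in block $i_0=\lfloor Ku+U\rfloor$, and its relative position
$Ku+U-i_0$ is uniform. Let $\hat\imath$ maximize
$\sum_{i'=1}^{i}(\tilde Y_{i'0}-\sqrt{w_0}/2)$ over $0\le i\le K$. For large $n$, a
normal tail bound gives $P(|\hat\imath-i_0|=j)\le2e^{-j\sqrt t/9}$ for all $j\ge1$.

Apply a $[0,1]$-valued Bayes rule for $\B(F)$ to
$(\tilde Y_{\hat\imath l})_{l\ge1}$, obtaining $\hat y$. Let $\hat u$ be
$(\hat\imath-U+\hat y)/K$, truncated to $[0,1]$. The data of block $i_0$ converge in
total variation to a sufficient statistic of the experiment that defines $\B(F)$. The
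left side of \eqref{onestage} is therefore at most
\begin{equation}\label{block}
(t+\sqrt t)^q\Bigl\{\B(F)+2\sum_{j\ge1}(j+1)^qe^{-j\sqrt t/9}\Bigr\}.
\end{equation}
By the continuity in Lemma~\ref{lem:one}, step functions approach the infimum
$\varrho(t)$. A suitable large $t$ and a suitable $F$ thus give \eqref{onestage}.
This settles the case $k=1$.

\medskip
{\it Step 2: the first $k-1$ stages.} Run the tempered design. For $s\ge2$ we have
$\mu\le T\le\overline T$. So, by \eqref{update}, $g_j(d_0)/s^{j-1}$ and its
reciprocal are $O_p(1)$ for $j\le k$. Moreover,
\begin{equation}\label{flat}
\sup_{|x-d_0|\le r_n}\bigl|g_j(x)/g_j(d_0)-1\bigr|=o_p(1)
\qquad\text{if }r_ns^{j-1}\to0 .
\end{equation}
This is trivial for $j=1$. Suppose it holds for $j$, and let $r_ns^j\to0$. Then
$|h|=O_p(r_ns^j)=o_p(1)$ on the interval in question. The envelopes show that
$z(h)\to1$ uniformly there, and \eqref{update} gives \eqref{flat} for $j+1$.

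\medskip
{\it Step 3: the last stage.} Let $J=\lceil\hat s^{1/2}\rceil$. Let $\bar G$ be the
linear interpolant of $G_k$ with knots $G_k^{-1}(i/J)$, $0\le i\le J$. It is an
increasing bijection of $[0,1]$. Apply Step 1 in the coordinate $\bar G(x)$, in which
the change-point is $u_0=\bar G(d_0)$. Put $d^*=\bar G^{-1}(\hat u)$.

Take $r_n=s^{-(k-1)-1/4}$ in \eqref{flat}. The $G_k$-image of
$\{x:|x-d_0|\le r_n\}$ contains all points of $[0,1]$ within a distance of exact
order $s^{-1/4}$, in probability, of $G_k(d_0)$. Every interval between consecutive
knots that meets the segment from $d_0$ to $d^*$ has its image within
$2/J+|\hat u-u_0|=O_p(s^{-1/2})$ of $G_k(d_0)$. Hence, on an event $\mathcal E$ with
probability tending to one, the slope of $\bar G$ along that segment is at least
$g_k(d_0)/(1+\eps)$. On $\mathcal E$,
\[
|d^*-d_0|\le(1+\eps)\,|\hat u-u_0|/g_k(d_0).
\]
Condition on the first $k-1$ stages and use \eqref{onestage}. Then apply
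Theorem~\ref{th:up} with $p=q$ and $\lambda\downarrow a_q$. This gives
\begin{equation}\label{good}
\limsup_{n\to\infty}\ s^{kq}E\bigl[|d^*-d_0|^q1_{\mathcal E}\bigr]
\le(1+\eps)^q(c_q+\eps)\,a_q^{k-1}.
\end{equation}

\medskip
{\it Step 4: the exceptional event.} In the last stage also sample at the quantiles
of $g_k$, with $\lfloor\eps m\rfloor$ in place of $m$. For large $n$ the total budget
is still at most $n$. Let $\tilde d_k$ be the tempered median obtained from these
extra points, and put $\Xi=\hat s^k|\tilde d_k-d_0|$. Fix $p\in(q,\nu)$. By
\eqref{unequal}, $P(\Xi>y)\le C_\eps y^{-p}$.

Let $\hat d$ be the projection of $d^*$ onto
$[\tilde d_k-K_0\hat s^{-k},\ \tilde d_k+K_0\hat s^{-k}]$. If $\Xi\le K_0$, this
interval contains $d_0$, so $|\hat d-d_0|\le|d^*-d_0|$. In all cases
$\hat s^k|\hat d-d_0|\le\Xi+K_0$. Therefore
\[
\hat s^{kq}E|\hat d-d_0|^q\le\hat s^{kq}E\bigl[|d^*-d_0|^q1_{\mathcal E}\bigr]
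+(2K_0)^qP(\mathcal E^c)+E\bigl[(2\Xi)^q1[\Xi>K_0]\bigr].
\]
The middle term tends to zero. The last is at most $C'_\eps K_0^{q-p}$, which is
below $\eps$ for large $K_0$. Since $s\sim(1-4\eps)N/k$ and $\eps$ is arbitrary,
\eqref{good} gives the theorem. \qed

\subsection{Proof of Theorem \ref{th:even}}\label{pf:even}

{\it Lower bound.} Only \eqref{last} changes. Take $t$ as in Lemma~\ref{lem:step},
with $t^q\varrho^u(t)\ge(1-\eps)b_q$, and let $\sqrt\eta<\varrho^u(t)$. Suppose that
the last design is $\eta$-even. Intersect its intervals with the $C_i$. This gives at
most $kM+\eta N$ pieces.

Consider a piece $C$ over whose interior $F_k$ increases by $v$. The approximating
affine function increases by some $v'\le v+2$. Cut $C$ into
$j=\lfloor v'/t\rfloor+1$ equal parts. The function $\varrho^u$ is nonincreasing,
since the statistician can add noise. By Lemma~\ref{lem:one} and superadditivity, the
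contribution of $C$, divided by the value of $\tilde L_{k-1}$ on it, is at least
\[
j\,(|C|/j)^\nu\bigl(\varrho^u(t)-\sqrt\eta\bigr)
\ge|C|^\nu\,t^q\bigl(\varrho^u(t)-\sqrt\eta\bigr)(v+t+2)^{-q}.
\]
Apply H\"older's inequality as in \eqref{last}, and bound $s_k$ by $N-\sum_{j<k}s_j$.
The resulting bound depends only on the earlier stages, and it holds with conditional
probability at least $1-\eta$. Using \eqref{sub} as before,
\[
\liminf_{n\to\infty}(N/k)^{kq}R_k^\eta\ge
\frac{(1-\eta)\,t^q\bigl(\varrho^u(t)-\sqrt\eta\bigr)\bigl((1-\eps)a_q\bigr)^{k-1}}
{(1+\eta(t+2))^{kq}} .
\]
Let $\eta\to0$, and then $\eps\to0$.

{\it Upper bound.} Fix $\eta$. Use the procedure of Section~\ref{pf:fixed} with the
true nuisance parameters. Take for $F$ a step function within $\eta'\le\eta/4$ of
$x\mapsto tx$. By Lemma~\ref{lem:one}, \eqref{block} is at most $b_q+\eps$ when $t$
is large and $\eta'$ is small. The risk bound then holds with $b_q$ in place of
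$c_q$.

It remains to check evenness. Cut $[0,1]$ at the markers and at the knots of
$\bar G$. Make at most $4\eps s/\eta+1$ further cuts, so that the extra points of
Step 4 add at most $\eta/4$ to $F_k$ inside any piece. For large $n$, $F_k$ is then
within $\eta$ of a nondecreasing affine function inside each piece. The number of
pieces is at most $(1/t+4\eps/\eta+o(1))N$. This is below $\eta N$ when $t$ is large
and $\eps$ is small. \qed

\subsection{Proof of Theorem \ref{th:grow}}\label{pf:grow}

(a) Since $c_q>0$, Theorem~\ref{th:low} gives the lower bound. For the upper bound,
use Remark~\ref{pilot} and $k$ stages of the tempered design with
$m=\lfloor(1-4\eps)n/k\rfloor$. Let $p\in(q,\nu)$ and $\lambda>EI^p$. Integrating the
tail bound of Theorem~\ref{th:up} gives
\[
E|\tilde d_k-d_0|^q\le C'\bigl(\lambda^{q/p}/s^q\bigr)^k,
\]
with $C'$ free of $k$. Take $k$th roots. By \eqref{mom}, $\lambda^{q/p}$ can be made
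arbitrarily close to $a_q$, and $\eps$ is arbitrary.

(b) As $q\downarrow0$, $\log a_q=q(\log2+1+\gamma_E)+O(q^2)$. Choose $q$ with
$a_q^{1/q}<\theta$, and apply the upper bound in (a) with Markov's inequality.

(c) We use the change-of-measure argument familiar from strong converses in coding
theory (Wolfowitz, 1957). By Dufresne's identity, $\int\Lambda$ has the law of
$2(\gamma_1+\gamma_2)/(\gamma_1\gamma_2)$ with independent standard exponentials. So
\[
E\log\int\Lambda=\log2+(1-\gamma_E)+2\gamma_E=\log\theta_* .
\]
Choose $t$ and $\theta'$ with $\log\theta<\log\theta'<E\log\int_{-t}^t\Lambda$.

Use the representation of Section~\ref{pf:low} with this $t$. Define a probability
measure $\bar P$, which does not depend on $x$, by
\[
\frac{d\bar P}{dP_*}=\prod_{j\le k}\frac1{s_j+2t}\int_0^{s_j+2t}Z_j(u)\,du .
\]
Put $u_j=t+F_j(x)$ and $J_j=\int_{-t}^tZ_j(u_j+h)\,dh/Z_j(u_j)$. By (G), under $P_x$
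the $J_j$ are independent copies of $\int_{-t}^t\Lambda$. Since $\sum s_j\le N$,
\[
\frac{dP_x}{d\bar P}\le\prod_{j\le k}\frac{s_j+2t}{J_j}
\le\frac{(N/k+2t)^k}{J_1\cdots J_k}.
\]
By the law of large numbers, $P_x(J_1\cdots J_k<\theta'^k)\to0$, and this probability
does not depend on $x$. Let $r=(\theta k/N)^k$. Then
$\int_0^1\bar P(|\hat d-x|\le r)\,dx\le2r$, and so
\[
\int_0^1P_x\bigl(|\hat d-x|\le r\bigr)\,dx
\le o(1)+2\Bigl\{\frac{\theta}{\theta'}\Bigl(1+\frac{2tk}{N}\Bigr)\Bigr\}^k
\longrightarrow0 .
\]
This proves (c). \qed

\end{document}
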